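\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\gceil}{\gamma^{\mathrm{ceil}}}
\newcommand{\cL}{\mathcal L}

\title{Efficient inferential models without full identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth, fully identified association, Raner found the predictive contours that minimize concentration loss and design-averaged concentration risk. He left open the case of overlapping parameter images, which includes the standard discrete models. We remove both smoothness and identification. A Borel association has an effective Jacobian. Under Raner's continuity condition alone, ranking by it is optimal at every level and gives the unique optimal contour. Without that condition, it remains only to break the ties of this ranking, and leaving them unbroken loses at most a factor of two, which is sharp. The result also covers Choquet losses that measure distance from the true parameter.

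We then solve the tie-breaking problem exactly for scalar discrete models, where no contour need be optimal at all levels. For a Poisson mean and every finite design measure with finite mean, we give an explicit sampling-valid contour of least concentration risk among all single predictive contours. For fixed data, we reduce the problem to a one-variable minimization in a class containing the binomial, Poisson and negative binomial models.
\end{abstract}

\noindent\textbf{Keywords:} Inferential models, concentration risk, discrete data, generalized fiducial inference, submodularity.

\section{Introduction}

An inferential model (IM) writes the data as a function of the parameter and an auxiliary variable of known law. It predicts that variable by a nested family of sets and maps these sets to parameter space \citep{ML}. Any correctly calibrated family gives valid inference, so the choice among them is a question of efficiency. \citet{RanerA} proposed to measure efficiency by Choquet risk, whose main special case is the expected volume under the possibility contour.

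\citet{RanerB} solved this problem for associations that invert to a smooth bijection between auxiliary and parameter space. His Theorem~3.1 ranks auxiliary values by density divided by Jacobian. If this score has a continuous law, the resulting contour has minimal cut volume at every level, and so provides an efficiency ceiling for the observed data. His Theorem~3.2 averages the Jacobian over a design measure and obtains the best data-independent contour, which is sampling valid. His concluding section leaves open two extensions: to associations with set-valued inversion, and to losses that measure distance from the true parameter. In both, the cost of a predictive set ceases to be additive.

Theorem~\ref{thm:general} makes both extensions. We replace the Jacobian by the density of a measure that lies below the cost and agrees with it on a distinguished chain of sets. Raner's optimality conclusions then hold under his continuity condition alone. When the score has ties, a sorting inequality shows that any contour is improved by first ordering according to the score, and bounds the improvement from below.

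Ties are typical for discrete data, and there the level-by-level method breaks down. Already for a Poisson count of two or more, no contour is optimal at all levels. Our two other theorems find the exact optimum nonetheless. Theorem~\ref{thm:poisson} gives the design-optimal contour in closed form for a class that contains the Poisson model under every finite design with finite mean. Theorem~\ref{thm:fixed} gives the fixed-data optimum whenever inversion produces intervals with monotone, unimodally distributed endpoints. In both theorems the competitors are all measurable compatible contours.

The general part of the argument has well-known antecedents. The effective Jacobian is a version of the derivative between capacities of \citet{HS}. On finite spaces, the sorting principle and the factor two come from scheduling and search theory \citep{Sidney,FLV}. Our contributions are the quantitative sorting inequality on general spaces, the resulting extension of the ceiling, and above all the two exact solutions, which concern the part of the ordering that the score leaves undetermined.

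Section~\ref{sec:background} sets up the problem. Section~\ref{sec:general} treats arbitrary associations, and Section~\ref{sec:discrete} treats discrete models. Section~\ref{sec:fiducial} identifies the fiducial law behind the general ceiling and discusses earlier work in more detail. Sections~\ref{sec:examples} and~\ref{sec:conclusion} contain examples and remaining questions. The appendix proves two properties of gamma quantiles.

\section{Background}\label{sec:background}

Let $X=a(\theta,U)$ with $U\sim P$, where the auxiliary space $\mathbb U$, the parameter space $\Theta$ and the sample space are standard Borel, and $a$ is Borel. The volume measure $\nu$ and the design measure $w$ on $\Theta$ are $\sigma$-finite. For Borel $S\subseteq\mathbb U$, put
\[
\mathbb U_x(\vartheta)=\{u:a(\vartheta,u)=x\},\qquad
\Theta_x(S)=\{\vartheta:\mathbb U_x(\vartheta)\cap S\ne\varnothing\}.
\]
The images $\Theta_x(S)$ are analytic, and we complete measures as needed. Throughout, $U'$ is an independent copy of $U$, and $\sup\varnothing=0$.

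\subsection{Compatible contours}

A Borel function $\gamma:\mathbb U\to[0,1]$ is a \emph{compatible contour} if its cuts $S_\alpha=\{\gamma\ge\alpha\}$ satisfy $P(S_\alpha)\ge1-\alpha$ for all $\alpha\in[0,1]$. It induces the parameter contour
\[
\pi_x(\vartheta)=\sup\{\gamma(u):u\in\mathbb U_x(\vartheta)\}.
\]
If $\gamma$ does not depend on the data, then $\pi_X(\theta)\ge\gamma(U)$. Hence $\pi$ is \emph{sampling valid}, meaning that $P_\theta\{\pi_X(\theta)<\alpha\}\le\alpha$ for all $\theta$ and $\alpha$. Also, $\sup_\vartheta\pi_x(\vartheta)=1$ whenever $\Theta_x(U)$ is almost surely nonempty.

\subsection{Image costs}

We consider three ways of pricing a predictive set:
\[
\mu_x(S)=\nu\{\Theta_x(S)\},\quad
\mu_w(S)=\int E_\eta\,\mu_X(S)\,w(d\eta),\quad
\mu_{w,\ell}(S)=\int E_\eta\sup_{\vartheta\in\Theta_X(S)}\ell(\eta,\vartheta)\,w(d\eta),
\]
where $\ell\ge0$ is a Borel penalty. For any of them, write
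\[
L(\gamma)=\int_0^1\mu(S_\alpha)\,d\alpha,\qquad
L^\star=\inf\{L(\gamma):\gamma\text{ compatible}\}.
\]
Since $\{\pi_x>\alpha\}\subseteq\Theta_x(S_\alpha)\subseteq\{\pi_x\ge\alpha\}$, the three versions of $L$ are the concentration loss $\int\pi_x\,d\nu$, the design-averaged concentration risk, and the design-averaged Choquet risk with penalty $\ell$.

Each of these set functions has the form
\begin{equation}\label{eq:hit}
\mu(S)=\Lambda\{z:G_z\cap S\neq\varnothing\},
\qquad\text{so that}\qquad L(\gamma)=\int\sup_{G_z}\gamma\;\Lambda(dz),
\end{equation}
for a $\sigma$-finite measure $\Lambda$ and sets $G_z\subseteq\mathbb U$ with analytic graph. For the first two, the $G_z$ are the sets $\mathbb U_x(\vartheta)$. For the third, take $z=(\eta,x,y)$, with Lebesgue measure on $y>0$, and $G_z=\{u:\sup_{\vartheta\in\Theta_x(u)}\ell(\eta,\vartheta)>y\}$.

We call any such $\mu$ a \emph{cost}. A cost vanishes at $\varnothing$, is monotone and continuous from below, and is submodular:
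\[
\mu(S\cup T)+\mu(S\cap T)\le\mu(S)+\mu(T).
\]
Indeed, $S\mapsto1\{G_z\cap S\ne\varnothing\}$ has all these properties. We assume that there are sets of finite cost with probability arbitrarily close to one. Otherwise every compatible contour has infinite loss.

\subsection{Contours and rankings}

It is convenient to remove the compatibility constraint. A \emph{ranking} $g$ is an extended-real Borel function on $\mathbb U$, or a pair of such functions compared lexicographically. Define
\[
S(u)=\{v:g(v)\ge g(u)\},\qquad \cL(g)=E\,\mu\{S(U)\},\qquad
\gamma_g(u)=P\{g(U)\le g(u)\}.
\]

\begin{lemma}\label{lem:rank}
Every compatible $\gamma$ satisfies $\cL(\gamma)\le L(\gamma)$. For every ranking $g$, the contour $\gamma_g$ is compatible and $L(\gamma_g)\le\cL(g)$. Hence $L^\star=\inf_g\cL(g)$.
\end{lemma}

\begin{proof}
The first claim holds because $\gamma(U)$ is stochastically at least uniform and $\mu(S_\alpha)$ is nonincreasing in $\alpha$.

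For the second, given $U=u$, draw $W$ uniformly between $P\{g(U')<g(u)\}$ and $\gamma_g(u)$. This is the randomized probability integral transform, so $W$ is uniform on $(0,1)$. (For a pair, apply the transform within each atom of the first coordinate.) Since $W\le\gamma_g(U)$, the contour is compatible. Since $\{\gamma_g>W\}\subseteq S(U)$, we have $L(\gamma_g)=E\,\mu\{\gamma_g>W\}\le\cL(g)$.
\end{proof}

\section{Optimal contours for arbitrary associations}\label{sec:general}

\subsection{An effective Jacobian}

Under smooth full identification, $\mu_x(S)=\int_SK_x(u)\,du$ for a Jacobian $K_x$. The Neyman--Pearson argument uses this identity only in part. It needs a lower bound on the cost of every set, and equality on the sets that are selected. This much is available for every cost.

\begin{proposition}[Effective Jacobian]\label{prop:k}
There is a Borel function $k:\mathbb U\to[0,\infty]$ such that $\kappa(S)=\int_Sk\,dP$ satisfies
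\begin{equation}\label{eq:k}
\kappa(S)\le\mu(S)\ \text{ for all }S,\qquad
\kappa(M)=\mu(M)\ \text{ for }M=\{k<t\}\text{ or }\{k\le t\},\ t<\infty.
\end{equation}
It is almost surely finite and almost surely unique.
\end{proposition}

\begin{proof}
For $t\ge0$, let $J_t=\mu-tP$ and $j_t=\inf_SJ_t(S)\in[-t,0]$. If $S_n\to S$ monotonically, then $J_t(S)\le\liminf J_t(S_n)$. By submodularity, the excess $e=J_t-j_t\ge0$ satisfies $e(S\cap T)\le e(S)+e(T)$. Choose $S_n$ with $e(S_n)\le2^{-n}$. Then $\bigcap_{i>n}S_i$ has excess at most $2^{-n}$, so $M_t=\bigcup_n\bigcap_{i>n}S_i$ minimizes $J_t$.

For $s<t$ and any minimizers $M_s,M_t$, submodularity gives
\[
J_s(M_s\cap M_t)+J_t(M_s\cup M_t)\le j_s+j_t-(t-s)P(M_s\setminus M_t).
\]
Thus $P(M_s\setminus M_t)=0$. Deleting a null set preserves minimality, so we may take the $M_q$ nested over positive rationals $q$. Put $k(u)=\inf\{q:u\in M_q\}$. The sets $\{k<t\}$ and $\{k\le t\}$ are monotone limits of the $M_q$ as $q\to t$, and $J_t(M_q)\le j_t+2|t-q|$. Hence both minimize $J_t$.

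The convex function $t\mapsto-j_t$ therefore has subgradient $P\{k\le t\}$ at $t$. As $j_0=0$, it equals $E\{t-k(U)\}_+$. For either sublevel set $M$ we get $\mu(M)=tP(M)+j_t=\kappa(M)$. Moreover, $tP\{k<\infty\}\ge-j_t\ge tP(S)-\mu(S)$ for every $S$. Letting $t\to\infty$ shows that $k$ is almost surely finite.

Now take $M_t=\{k\le t\}$ and let $\mu(S)<\infty$. For $s<t$, minimality of $M_s$ and submodularity give
\begin{equation}\label{eq:slice}
sP(S\cap M_t\setminus M_s)\le\mu\{M_s\cup(S\cap M_t)\}-\mu(M_s)
\le\mu(S\cap M_t)-\mu(S\cap M_s).
\end{equation}
Summing over $(s,t)=(i\delta,(i+1)\delta)$, $i\ge0$, yields $\kappa(S)-\delta\le\mu(S)$ for every $\delta>0$.

Finally, the sublevel sets of any function satisfying \eqref{eq:k} minimize the corresponding $J_t$. The almost sure nesting of minimizers then gives uniqueness.
\end{proof}

In the setting of \citet{RanerB}, with auxiliary density $f_U$, we have $k=K_x/f_U$ for $\mu_x$. For $\mu_w$, the Jacobian is replaced by its design average. In both cases $1/k$ is his score.

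\subsection{The general efficiency ceiling}

Define $\gceil(u)=P\{k(U)\ge k(u)\}$. Its cut at $\alpha\in(0,1]$ is $\{k\le t_\alpha\}$, where
\[
t_\alpha=\max\{t:P\{k<t\}\le1-\alpha\}<\infty.
\]
Write $p(t)=P\{k=t\}$ for the masses of the ties.

\begin{theorem}[Efficiency ceiling for an arbitrary association]\label{thm:general}
For every cost $\mu$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The contour $\gceil$ is compatible. For $\alpha\in(0,1]$, its cut has least cost among all sets of at least its probability. That probability is $1-\alpha$ if $p(t_\alpha)=0$.
\item If $k(U)$ has a continuous law, then $\gceil$ minimizes $\mu(S_\alpha)$ over compatible contours for every $\alpha\in(0,1]$. If also $L^\star<\infty$, it is the almost surely unique minimizer of $L$.
\item For every real-valued ranking $g$, the lexicographic ranking $(-k,g)$ satisfies
\begin{equation}\label{eq:sort}
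\cL(g)\ge\cL(-k,g)+E\big[\{k(U')-k(U)\}_+\,1\{g(U')\ge g(U)\}\big].
\end{equation}
In particular, if $\cL(g)=L^\star<\infty$, then $g(u')\ge g(u)$ implies $k(u')\le k(u)$ for almost every pair $(u,u')$.
\item With $\underline L=\frac12E\min\{k(U),k(U')\}$,
\[
\underline L\le L^\star\le L(\gceil)=\underline L+\tfrac12\sum_t t\,p(t)^2\le2\underline L.
\]
\end{enumerate}
For $\mu_w$ and $\mu_{w,\ell}$, the parameter contour induced by $\gceil$ is sampling valid.
\end{theorem}

\begin{proof}
Part (a) holds because $P\{k<t_\alpha\}\le1-\alpha\le P\{k\le t_\alpha\}$ and the cut minimizes $\mu-t_\alpha P$. Below, $k,g$ denote values at $U$, and $k',g'$ denote values at $U'$.

For (c), we may assume $\cL(g)<\infty$. On sets of finite cost, $h=\mu-\kappa$ is nonnegative and submodular. Consequently $h$ cannot increase under union or intersection with a set at which it vanishes. The set of points ranked at least as high as $u$ by $(-k,g)$ is
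\[
\widetilde S(u)=\{v:k(v)<k(u)\}\cup\big[S(u)\cap\{v:k(v)\le k(u)\}\big].
\]
By \eqref{eq:k}, $h\{\widetilde S(U)\}\le h\{S(U)\}$ almost surely. For the additive part,
\[
E\kappa\{S(U)\}-E\kappa\{\widetilde S(U)\}
=E[k'1\{k'>k,\ g'\ge g\}]-E[k'1\{k'<k,\ g'<g\}].
\]
Exchanging $U$ and $U'$ bounds the last expectation by $E[k\,1\{k'>k,\ g'\ge g\}]$, which is finite. This proves \eqref{eq:sort}.

For (d), at least one of $g'\ge g$ and $g\ge g'$ holds, so
\[
\cL(g)\ge E\kappa\{S(U)\}=\tfrac12E[k'1\{g'\ge g\}+k1\{g\ge g'\}]\ge\underline L.
\]
The cuts of $\gceil$ are sublevel sets of $k$. Therefore $L(\gceil)=\int\gceil d\kappa=E[k1\{k'\ge k\}]$, which is the stated value. The last inequality follows from $\sum_t t\,p(t)^2=E[k1\{k=k'\}]\le2\underline L$.

The first claim of (b) follows from (a). If $\gamma$ is any minimizer, then compatibility, Lemma~\ref{lem:rank} and (c) give, for almost every $u$,
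\[
\gamma(u)\ge P\{\gamma(U')<\gamma(u)\}\ge P\{k(U')>k(u)\}=\gceil(u).
\]
But $\int\gamma\,d\kappa\le L(\gamma)=\int\gceil d\kappa$, and $k>0$ almost surely. Hence $\gamma=\gceil$ almost surely. Sampling validity holds because the two averaged costs do not depend on the observation.
\end{proof}

Both ends of (d) are attained. Let $\Theta=\mathbb U=\mathbb R/\mathbb Z$, with $\nu$ and $P$ uniform, and observe $x=0$. The associations $X=\theta+U$ and $X\equiv0$ both have $k\equiv1$, while $L^\star$ equals $1/2$ for the first and $1$ for the second. So the factor two is sharp, and $k$ alone does not determine $L^\star$.

\paragraph{Example.} Part (b) applies to associations whose images do overlap. Let $X=|\theta+U|$ with $\theta\in\mathbb R$, let $U$ have the standard normal density $\phi$, and let $\nu$ be length. For $x>0$, $\mu_x(S)$ is the length of $S\cup(S+2x)$. Then
\[
k(u)=\max\{1/\phi(u),c(u)\},\qquad\text{where}\quad
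\sum_{j\in\mathbb Z}\{c(u)\phi(u+2xj)-1\}_+=1.
\]
To check \eqref{eq:k}, work on one lattice $u+2x\mathbb Z$ and then integrate over a period. A nonempty finite subset $F$ has $\#\{F\cup(F+2x)\}\ge\#F+1\ge\sum_F\max(1,c\phi)$. Equality holds for a run of consecutive points containing all those with $c\phi>1$, and every nonempty sublevel set is such a run. There are no ties: $c(u)=t$ forces one of countably many nonconstant analytic functions of $u$ to vanish.

\subsection{Existence in the presence of ties}

The following standard compactness argument will supply a minimizer in Section~\ref{sec:fixed}.

\begin{proposition}\label{prop:exist}
If $\mathbb U$ is a separable metric space and the sets $G_z$ in \eqref{eq:hit} are open, then $L^\star$ is attained.
\end{proposition}

\begin{proof}
Take a minimizing sequence $\gamma_n$ such that $\sup_O\gamma_n$ has a limit $c_O$ for each $O$ in a countable base. Put $\gamma(u)=\inf_{O\ni u}c_O$. Since $\gamma\ge\limsup\gamma_n$, it is compatible. For open $G$ we have $\sup_G\gamma\le\liminf\sup_G\gamma_n$, so Fatou's lemma gives $L(\gamma)\le L^\star$.
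\end{proof}

\section{Exact optima for discrete data}\label{sec:discrete}

For finite spaces, minimizing $L$ includes the NP-hard problem of scheduling under precedence constraints \citep[Section~1.1]{FLV}. An exact rule for breaking ties should therefore use further structure. Scalar discrete models have such structure.

\subsection{Interval-valued inversion}

Let the sample space be countable, let $U$ be uniform on $(0,1)$, and let $\nu$ be length, written $|\cdot|$. Suppose that $\Theta_x(u)$ is an interval with endpoints $A_x(u)<B_x(u)$, both nondecreasing and continuously differentiable in $u$.

The usual Poisson and binomial associations have this form. They are
\[
X=\#\{j\ge1:q_j(U)\le\theta\},\qquad A_x=q_x,\quad B_x=q_{x+1},\quad q_0=0.
\]
For the Poisson model, $q_j$ is the $\operatorname{Gamma}(j,1)$ quantile function. For the binomial model, the count is over $j\le n$, the function $q_j$ is the $\operatorname{Beta}(j,n+1-j)$ quantile function, and $q_{n+1}=1$.

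To treat $\mu_w$, let $m(x)=\int P_\eta(X=x)\,w(d\eta)$. To treat $\mu_x$, let $m$ be a unit mass at the observation. Put
\[
A=\sum_xm(x)A_x,\qquad B=\sum_xm(x)B_x,\qquad D=B-A.
\]
We assume that these sums converge absolutely to continuously differentiable functions. Values at $0$ and $1$ are understood as limits. For every Borel $S$ and every $t\in S$,
\begin{equation}\label{eq:anchor}
\mu(S)\ge\int_{S\cap(0,t)}A'+D(t)+\int_{S\cap(t,1)}B',
\end{equation}
with equality when $S$ is an interval. To see this, note that opening or closing all the intervals $\Theta_x(u)$ changes their union only by a countable set. The union of the closed intervals contains $A_x\{S\cap(0,t)\}$, $[A_x(t),B_x(t)]$ and $B_x\{S\cap(t,1)\}$. These sets overlap in at most two points, and summing their lengths against $m$ gives \eqref{eq:anchor}.

\subsection{Averaged concentration risk}

The cuts can no longer be chosen separately for each level. We separate the problem by auxiliary value instead, asking for each $u$ which of the points to its right should be ranked above it. This leads to the score
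\begin{equation}\label{eq:beta}
\beta(u)=\text{the smallest minimizer of }b\mapsto B(b)-A'(u)\,b\ \text{ over }[u,1).
\end{equation}

\begin{theorem}[Optimal single contour]\label{thm:poisson}
Suppose that
\begin{enumerate}[label=(\roman*),nosep]
\item $A'(u)$ is a convex function of $\log u$;
\item $uD'(u)$ is nonnegative and nondecreasing;
\item $B(u)\to\infty$ as $u\to1$.
\end{enumerate}
Then $\gamma^\star(u)=P\{\beta(U)\ge\beta(u)\}$ minimizes $L$ among all compatible contours. Its cuts are intervals, $\gamma^\star(U)$ is uniform, and
\begin{equation}\label{eq:value}
L^\star=\int_0^1\min_{u\le b<1}\big\{B(b)-A(u)+(1-b)A'(u)\big\}\,du.
\end{equation}
The hypotheses hold in the Poisson model for every fixed $x$, and for every nonzero design with $\int(1+\eta)\,w(d\eta)<\infty$. In the latter case the induced parameter contour is sampling valid and normalized.
\end{theorem}

\begin{proof}
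\emph{Lower bound.} Take any ranking $g$, and put $T_u=S(u)\cap(u,1)$. Since $D'\ge0$, inequality \eqref{eq:anchor} gives
\[
\mu\{S(u)\}\ge D\{\sup S(u)\}+\int_{T_u}A'+\int_{S(u)\cap(0,u)}A'.
\]
If $v<u$ and $u\notin T_v$, then $v\in S(u)$. By Tonelli's theorem, the last term therefore integrates over $u$ to at least $\int_0^1A'(v)(1-v-|T_v|)\,dv$. Hence
\begin{equation}\label{eq:separate}
\cL(g)\ge\int_0^1\Big[D\{\sup S(u)\}+\int_{T_u}\{A'(t)-A'(u)\}\,dt+(1-u)A'(u)\Big]du.
\end{equation}
Equality holds if every $S(u)$ is an interval and $g(U)$ has no atoms.

By (i), $\{t:A'(t)\le A'(u)\}$ is an interval containing $u$. Let $b$ be the smaller of its right endpoint and $\sup S(u)$. Replacing $T_u$ by $(u,b)$ and $\sup S(u)$ by $b$ cannot increase the bracket in \eqref{eq:separate}. The bracket then equals $B(b)-A(u)+(1-b)A'(u)$. So $\cL(g)$ is at least the right side of \eqref{eq:value}.

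\emph{Shape of $\beta$.} We must show that these separate minimizations are consistent with one ranking. Put
\[
F_b(u)=\int_u^b\{A'(u)-A'(t)-D'(t)\}\,dt.
\]
Then $\beta(u)>u$ exactly when $F_b(u)>0$ for some $b\in(u,1)$, which is an open condition on $u$. Suppose that $b=\beta(v)>v$. By (i), there is a number $e$ with
\[
A'(t)\ge A'(v)-e\log(t/v)\qquad\text{for all }t.
\]
Put $d=vD'(v)\ge0$. By (ii), $D'(t)\ge d/t$ for $t\ge v$, and $D'(t)\le d/t$ for $t\le v$. Thus
\[
0<F_b(v)\le e\int_v^b\log(t/v)\,dt-d\log(b/v).
\]
It follows that $e>0$ and $d<e(b-v)$. In particular, $A'$ is strictly decreasing on $(0,v]$. For $u<v$,
\begin{align*}
F_b(u)-F_b(v)&=(b-v)\{A'(u)-A'(v)\}+\int_u^v\{A'(u)-A'(t)-D'(t)\}\,dt\\
&\ge\{e(b-v)-d\}\log(v/u)>0.
\end{align*}
Hence $\{u:\beta(u)>u\}=(0,s)$ for some $s\ge0$.

For the same $u<v$ and $b=\beta(v)$, we claim that $B(b)-B(t)<A'(u)(b-t)$ for every $t\in[u,b)$. For $t\le v$, use $F_b(t)>0$ and $A'(t)\le A'(u)$. For $t\ge v$, use the definition of $\beta(v)$ and $A'(v)\le A'(u)$. The claim gives $\beta(u)\ge\beta(v)$. The inequality is strict, because $B'\circ\beta=A'$ on $(0,s)$.

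\emph{Attainment.} We have shown that $\beta$ is strictly decreasing on $(0,s)$, where its values are at least $s$, and that it is the identity on the rest of $(0,1)$. For $g=-\beta$, each $S(u)$ is therefore an interval with right endpoint $\beta(u)$, and $g(U)$ has no atoms. Equality holds in \eqref{eq:separate}, and the bracket equals the minimum in \eqref{eq:value}. Lemma~\ref{lem:rank} now shows that $\gamma^\star=\gamma_g$ is optimal. The hypotheses are verified for the Poisson model in Appendix~\ref{app:gamma}.
\end{proof}

When $s>0$, the optimal predictive interval starts at $s$ and first grows only to the right, up to $\beta(s-)$. After that it grows in both directions, with endpoints $u$ and $b$ satisfying $A'(u)=B'(b)$.

\subsection{Fixed-data concentration loss}\label{sec:fixed}

For fixed data, much weaker conditions suffice. Let $A=A_x$ and $B=B_x$, and suppose that $A'$ and $B'$ are \emph{quasi-convex}, meaning that their sublevel sets are intervals. This holds for a constant endpoint and for the quantile function of a unimodal density. It thus covers the gamma and beta endpoints of the Poisson, binomial and negative binomial models.

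For $s\in(0,1)$, let $\hat A$ be the least concave majorant of $A$ on $(0,s]$, and let $\check B$ be the greatest convex minorant of $B$ on $[s,1)$. Let $k_s$ be the right derivative of $\hat A$ on $(0,s)$ and of $\check B$ on $(s,1)$, with $k_s(s)=0$. Let $g_s$ rank points with smaller $k_s$ higher. Within a tie, it ranks points of $(0,s]$ first, and on each side it ranks points nearer to $s$ higher. For $s\in\{0,1\}$, let $g_s$ rank by nearness to $s$. Finally, with integrals over empty intervals equal to zero, put
\begin{equation}\label{eq:psi}
\Psi(s)=\int_s^1\{B(u)-A(s)\}\,du+\int_0^s\{B(s)-A(u)\}\,du
+\int_0^s\!\!\int_s^1\min\{k_s(u),k_s(v)\}\,dv\,du.
\end{equation}

\begin{theorem}[Exact fixed-data ceiling]\label{thm:fixed}
If $A'$ and $B'$ are quasi-convex, then $L^\star=\min_{0\le s\le1}\Psi(s)$. For any minimizing $s$, the contour $\gamma_{g_s}$ minimizes concentration loss among all compatible contours.
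\end{theorem}

\begin{proof}
\emph{Step 1: unimodal rankings.} Let $g$ be nondecreasing on $(0,s)$ and nonincreasing on $(s,1)$. For $a<s$ we have $A(s)-A(a)\ge\hat A(s)-\hat A(a)=\int_a^sk_s$. Hence, for $u>s$,
\[
\mu\{S(u)\}\ge B(u)-A(s)+\int_{S(u)\cap(0,s)}k_s.
\]
The mirror-image bound holds for $u<s$. Of two points on opposite sides of $s$, one is ranked at least as high as the other. Integration therefore gives $\cL(g)\ge\Psi(s)$.

For $g=g_s$, each $S(u)$ is an interval with $u$ as one endpoint. The other endpoint is not interior to an interval on which the relevant envelope is affine, so the envelope agrees with the function there. Each pair on opposite sides contributes exactly the smaller value of $k_s$. Thus $\cL(g_s)=\Psi(s)$. It remains to show that, if $L^\star<\infty$, some minimizer is unimodal.

\emph{Step 2: sorting within a cut.} We have $\mu(S)=|O(S)|$, where $O(S)=\bigcup_{u\in S}(A(u),B(u))$. The sets $\{u:A(u)<\vartheta<B(u)\}$ are open, so Proposition~\ref{prop:exist} provides a minimizer $\gamma$. Restrict Lebesgue measure to each cut of positive length. The supports of these measures in $[0,1]$ are nested and compact, so they share a point $s$.

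Fix $\alpha\in(0,1)$, and put $S=S_\alpha$, which has finite cost. The restriction of $\gamma$ minimizes $\cL$ for the problem on $S$ with law $P(\cdot\mid S)$. Otherwise Lemma~\ref{lem:rank} would give a better ranking $g:S\to[0,1]$, and replacing $\gamma$ by $1+g$ on $S$ would lower $\cL(\gamma)$.

Let $k$ be the effective Jacobian of this restricted problem, divided by $|S|$. Then $\int_Tk\le\mu(T)$ for $T\subseteq S$, with equality on sublevel sets. For almost every $u\in S$, the cut $\{\gamma\ge\gamma(u)\}$ has positive length, and Theorem~\ref{thm:general}(c) gives $k\le k(u)$ almost everywhere on it. Consequently:
\begin{enumerate}
\item[(I)] For almost every $u\in S$, the set $\{k\le k(u)\}$ has positive length in every neighborhood of $s$.
\end{enumerate}

\emph{Step 3: endpoint derivatives.} Partition $S$ into countably many \emph{clusters}, according to the component of $O(S)$ that contains $(A(u),B(u))$. By monotonicity, each cluster is the intersection of $S$ with an interval. We claim:
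\begin{enumerate}
\item[(II)] For almost every $u\in S$ and every $t>k(u)$, the cluster of $u$ contains points $v^-<u<v^+$ with $A'(v^-)\le t$ and $B'(v^+)\le t$.
\end{enumerate}
It suffices to treat rational $t$. Let $M=\{k\le t\}$, and let $N$ consist of the points of $M$ that lie to the right of $u$ and in its cluster. For almost every $u\in M$ we have $|N|>0$. The set $B(N)$ is disjoint from $O(M\setminus N)$, since each point of $M\setminus N$ is at most $u$ or belongs to another cluster. It is contained in $O(M)$ up to a countable set. Therefore
\[
\int_NB'=|B(N)|\le\mu(M)-\mu(M\setminus N)\le\int_Nk\le t|N|.
\]
This gives $v^+$, and $v^-$ is obtained symmetrically.

\emph{Step 4: compression.} Put $S^*=(s-|S\cap(0,s)|,\ s+|S\cap(s,1)|)$. We show that $\mu(S^*)\le\mu(S)$.

First suppose that some neighborhood of $s$ meets only one cluster $Q$. This always holds for $0<s<1$, because $A(s)<B(s)$. Let $a=\inf Q$ and $b=\sup Q$, so that $a\le s\le b$ and $\mu(Q)=B(b)-A(a)$. Put $S^-=S\cap(0,a)$ and $S^+=S\cap(b,1)$.

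For almost every $u\in S^+$ and every $t>k(u)$, statements (I) and (II) give a point of $Q$ at which $B'\le t$. Statement (II) gives another such point to the right of $u$. By quasi-convexity, $B'\le k(u)$ on $[b,u]$. The map $u\mapsto b+|S^+\cap(b,u)|$ takes its value in $[b,u]$ and carries Lebesgue measure on $S^+$ to Lebesgue measure on $(b,b+|S^+|)$. Hence
\[
\int_b^{b+|S^+|}B'\le\int_{S^+}k\le\mu(S^+).
\]
The same argument applies to $A'$ and $S^-$. The sets $O(S^-)$, $O(Q)$ and $O(S^+)$ are disjoint, and $S^*\subseteq(a-|S^-|,b+|S^+|)$. Therefore
\[
\mu(S^*)\le B(b+|S^+|)-A(a-|S^-|)\le\mu(S^-)+\mu(Q)+\mu(S^+)\le\mu(S).
\]

In the remaining case, say $s=0$, every neighborhood of $0$ contains infinitely many entire clusters. Then (I) and (II) give $B'\le k(u)$ on $(0,u]$ for almost every $u\in S$, so $B(0)$ is finite. Distinct clusters have disjoint open images, so $A(0)=B(0)$. As before, $\mu(S^*)=\int_0^{|S|}B'\le\int_Sk\le\mu(S)$.

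The point $s$ does not depend on $\alpha$. The intervals $S_\alpha^*$ are thus nested, have the same lengths as the $S_\alpha$, and cost no more. Hence $u\mapsto\sup\{\alpha:u\in S^*_\alpha\}$ is a compatible unimodal minimizer, and Step~1 completes the proof.
\end{proof}

\section{Fiducial connections}\label{sec:fiducial}

\subsection{The fiducial law behind the ceiling}

With set-valued inversion, a generalized fiducial distribution depends on a rule for selecting a point of $\Theta_x(U)$ \citep{Hannig}. Every such distribution belongs to
\[
\mathcal F_x=\big\{R\text{ a probability on }\Theta:\ R\{\Theta_x(S)\}\ge P(S)\text{ for all Borel }S\big\}.
\]
Here we suppose that $\Theta_x(U)$ is almost surely nonempty. If it is nonempty only with positive probability, first condition $P$ on that event. For closed images in a Polish space, every member of $\mathcal F_x$ arises from a randomized selection \citep{Artstein}. The next result extends \citet[Proposition~5.1]{RanerB} by identifying the member that generates $\gceil$.

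\begin{proposition}\label{prop:fid}
Let $k$ be the effective Jacobian of $\mu_x$, and suppose that some member of $\mathcal F_x$ has a $\nu$-density. Then
\[
r(\vartheta)=\sup\{1/k(u):u\in\mathbb U_x(\vartheta)\}
\]
is the density of a member $R_x$ of $\mathcal F_x$. It is the least concentrated one, in the sense that $\int(r-y)_+\,d\nu\le\int(f-y)_+\,d\nu$ for every $y>0$ and every density $f$ of a member. The parameter contour induced by $\gceil$ satisfies
\[
\pi_x^{\mathrm{ceil}}(\vartheta)=R_x\{r\le r(\vartheta)\}\qquad\text{for $\nu$-almost every }\vartheta.
\]
\end{proposition}

\begin{proof}
The image of $\{k=0\}$ is $\nu$-null, so the hypothesis gives $P\{k=0\}=0$. Since $\{1/r<t\}=\Theta_x\{k<t\}$, equation \eqref{eq:k} shows that the image of $\nu$ under $1/r$ agrees on $[0,\infty)$ with the image of $\kappa$ under $k$. Hence $R_x=r\nu$ is a probability under which $1/r$ has the law of $k(U)$. Also, $C_t=\Theta_x\{k\le t\}$ is contained in $\{1/r\le t\}$ and has the same finite volume.

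For $0<s<t$, the first inequality in \eqref{eq:slice} gives
\[
sP(S\cap\{s<k\le t\})\le\nu\{\Theta_x(S)\cap C_t\setminus C_s\}
\le tR_x\{\Theta_x(S)\cap C_t\setminus C_s\}.
\]
Divide by $s$, sum over $(s,t)=(c^i,c^{i+1})$ for $i\in\mathbb Z$, and let $c\downarrow1$. This shows that $R_x\in\mathcal F_x$. Next,
\[
\int(f-y)_+\,d\nu\ge\int_{C_{1/y}}(f-y)\,d\nu\ge P\{k\le1/y\}-y\nu(C_{1/y})=\int(r-y)_+\,d\nu.
\]
Finally, put $t=1/r(\vartheta)$. Then $\pi_x^{\mathrm{ceil}}(\vartheta)=P\{k\ge t\}$ unless $t$ is an atom of $k(U)$ and $\vartheta\notin C_t$. These exceptions lie in countably many $\nu$-null sets.
\end{proof}

\subsection{Further literature connections}

Proposition~\ref{prop:k} is close to the construction of \citet{HS}. We included a proof because our costs may be infinite and need not satisfy their topological conditions. Its finite counterpart is the lexicographically optimal base of \citet{Fujishige}. \citet{Bach} uses the level sets of one function to trade coverage against a submodular size, as in Theorem~\ref{thm:general}(a). On finite spaces, the law in Proposition~\ref{prop:fid} is the maximum-entropy law of a belief function \citep{MRW}, and \citet{Chan} develops density decompositions for measurable relations. We claim no novelty for these objects themselves.

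For finite $\mathbb U$, minimizing $\cL$ is a submodular search problem. \citet{FLV}, extending \citet{Sidney}, show that every optimal search follows the density decomposition. The factor two goes back to \citet{CM} and \citet{MQW}. Inequality \eqref{eq:sort} requires no finiteness and gives an explicit penalty for each inversion. The relaxation behind \eqref{eq:separate} and the envelopes in \eqref{eq:psi} are continuous analogues of scheduling under tree precedence constraints \citep{Horn}. Our costs are not of tree form, and the proofs in Section~\ref{sec:discrete} show that these simpler problems nevertheless have the same optimal value.

Within the IM literature, \citet{MEL} optimize Poisson predictive random sets separately for each assertion, whereas Theorem~\ref{thm:poisson} selects one contour for all assertions. \citet{MP} start from a given contour for discrete data and derive a probability from it. The procedures of \citet{Pratt} allow a different auxiliary acceptance set for each candidate parameter, and so belong to a larger class than the one studied here.

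\section{Examples}\label{sec:examples}

\subsection{A Poisson count}

For a fixed count $x\ge2$, no compatible contour is optimal at all levels. Such a contour would minimize $L$, and $L^\star\le\Psi(0)=x+1$. Let $s$ be the point attached to it in Step~2 of the proof of Theorem~\ref{thm:fixed}. Since $A'(u)\to\infty$ as $u\to0$, statements (I) and (II) exclude $s=0$. As $D$ is increasing, every cut with $\alpha<1$ then costs at least $D(s/2)>0$. But the set $(0,1-\alpha)$ costs $q_{x+1}(1-\alpha)$, which tends to zero as $\alpha\to1$. The continuity condition in Theorem~\ref{thm:general}(b) therefore cannot be dropped.

\subsection{A binomial proportion}

\paragraph{Fixed data.} For $n=2$ and $x=1$, we have $A(u)=1-\sqrt{1-u}$ and $B(u)=\sqrt u$. Since $A(u)\le u\le B(u)$ and the total cost is one, $k\equiv1$. Theorem~\ref{thm:general} gives only $1/2\le L^\star\le1$. Both envelopes are chords, $\Psi$ is symmetric about $1/2$, and
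\[
\Psi(s)=\tfrac43+\tfrac13s^{3/2}-s-\tfrac23(1-s)^{3/2},\qquad0\le s\le\tfrac12.
\]
This function is increasing, so Theorem~\ref{thm:fixed} gives $L^\star=2/3$. The optimum is attained by the one-sided contour $\gamma(u)=1-u$, although the problem is symmetric.

\paragraph{Uniform and Jeffreys designs.} For any $n$, let $w=\operatorname{Beta}(c,c)$ with $0<c\le1$. Then $m$ is symmetric and nonincreasing up to $n/2$. Hence $A'(u)=B'(1-u)$ and
\[
D'=\sum_{1\le j\le n/2}\{m(j-1)-m(j)\}(q_j'-q_{n+1-j}').
\]
\citet{AOW} prove that, for $a\ge a'$ and $b\le b'$, the $\operatorname{Beta}(a',b')$ quantile function is a convex function of the $\operatorname{Beta}(a,b)$ quantile function. So each ratio $q_j'/q_{n+1-j}'$ above is nondecreasing, and by symmetry it equals one at $1/2$. Thus $D'\le0$ on $(0,1/2)$ and $D'\ge0$ on $(1/2,1)$.

With $K=\max(A',B')$, inequality \eqref{eq:anchor} now gives $\mu_w(S)\ge D(1/2)+\int_SK$ for every nonempty $S$. Equality holds for intervals containing $1/2$. The densities of the $q_j(U)$ are log-concave, so each $1/q_j'$ is concave and each $q_j'$ is convex. Therefore $K$ is convex and symmetric, and $[\alpha/2,1-\alpha/2]$ has least cost at every $\alpha\in(0,1)$. Its image is the Clopper--Pearson interval, up to endpoints. For these designs, the Clopper--Pearson contour is optimal at every such level among all single contours for this association.

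\section{Concluding remarks}\label{sec:conclusion}

The efficiency ceiling requires neither smoothness nor identification, and it extends to Choquet losses. What overlap adds is the problem of ordering the ties of the effective Jacobian. We have solved that problem for fixed data in the standard scalar discrete models, and for every finite design with finite mean in the Poisson model.

We have not solved it for general binomial designs or for multiparameter discrete models. There, Theorem~\ref{thm:general} determines the ordering between ties and gives the optimal risk within a factor of two. As in \citet[Theorems~3.1 and~3.2]{RanerB}, all optimality statements concern compatible contours for a given association, and the fixed-data optima need not be sampling valid.

\appendix
\section{Details for the Poisson model}\label{app:gamma}

Conditions (i) and (ii) of Theorem~\ref{thm:poisson} are preserved by nonnegative linear combinations, so we first check them for each count. For real $s\ge1$, let $f_s$, $G_s$ and $q_s$ be the $\operatorname{Gamma}(s,1)$ density, distribution function and quantile function. With $y=q_s(u)$,
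\[
uq_s'(u)=H_s(y),\qquad H_s(y)=\frac{G_s(y)}{f_s(y)}=y\int_0^1t^{s-1}e^{(1-t)y}\,dt.
\]
The power series of $H_s$ has nonnegative coefficients. Hence $H_s$ is convex and $H_s(y)/y$ is increasing.

\paragraph{Condition (i).} The derivative of $\log q_s'(u)$ with respect to $\log u$ is $H_s'(y)-1$, which is increasing. Thus $q_s'$ is log-convex, and hence convex, as a function of $\log u$. The case $q_0=0$ is trivial.

\paragraph{Condition (ii).} Let $E_1(a)=\int_a^\infty t^{-1}e^{-t}\,dt$. Then
\[
-\partial_sG_s(y)=\int_0^yf_s(y-a)E_1(a)\,da,
\]
because both sides are continuous and have Laplace transform $\lambda^{-1}(1+\lambda)^{-s}\log(1+\lambda)$. Implicit differentiation gives $\partial_sq_s(u)=V_s(y)$, where
\[
V_s(y)=\frac{-\partial_sG_s(y)}{f_s(y)}=\int_0^1(1-t)^{s-1}\frac{h(ty)}{t}\,dt,\qquad
h(a)=ae^aE_1(a)=\int_0^\infty\frac{a}{a+z}e^{-z}\,dz.
\]
The function $h$ is increasing and concave, with $h(0+)=0$. We may therefore differentiate under the integral, which gives
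\[
yV_s'(y)=\int_0^y(1-a/y)^{s-1}h'(a)\,da.
\]
For $s\ge1$ this is positive and increasing in $y$. It follows that
\[
u\,\partial_u\partial_sq_s(u)=yV_s'(y)\cdot\frac{H_s(y)}{y}
\]
is positive and increasing in $u$. Integrating over $s\in[x,x+1]$ shows that $u(q_{x+1}'-q_x')$ is positive and increasing for $x\ge1$. For $x=0$ it equals $u/(1-u)$, which has the same properties.

\paragraph{Convergence and condition (iii).} Markov's inequality gives $q_j(u)\le j/(1-u)$, and $\sum_x(x+1)m(x)=\int(1+\eta)\,w(d\eta)<\infty$. Hence $A$ and $B$ are finite. By Tonelli's theorem, they are the integrals of their termwise derivatives. Those derivatives are convex in $\log u$ and locally integrable, so they are finite and continuous. Finally, $B(u)\ge q_1(u)\sum_xm(x)\to\infty$ as $u\to1$.

\end{document}
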